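# A short proof of Hoffmann's theorem on wavelet estimation of a diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoffmann (1999a) bounded the $L_\gamma$ risk, over Besov balls, of a thresholded wavelet estimator of the diffusion coefficient of a discretely observed scalar diffusion. We give a short proof of this theorem for its whole range of parameters, after correcting some slips in the printed statement. The main tools are the Laplace transform of a chi-square variable and the summation of two geometric series. The argument also lowers the logarithmic factor in the critical case. We add short proofs of the adaptive version and of the minimax lower bound, the latter under a weaker smoothness condition.

*Keywords:* Diffusion coefficient; Discrete observations; Wavelet thresholding; Besov spaces; Minimax rates

## 1. Introduction and main results

### 1.1. Objectives

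A scalar diffusion is observed at the times $i/n$, $0\le i\le n$. The main theorem of Hoffmann (1999a, Theorem 1) says that wavelet thresholding recovers its diffusion coefficient at the rates found by Donoho et al. (1996) for densities. Our purpose is to prove this by simpler means.

The original proof approximates the local time by a kernel estimator. It then uses Rosenthal's inequality and a martingale Bernstein inequality, which requires the optimal growth of the Burkholder–Davis–Gundy constants. The thresholding error is split into four parts, and the principal one is bounded by quoting a theorem of Donoho and Johnstone on a modulus of continuity. Two observations replace these steps.

First, the estimator already moves each design point by a distance $h_n$, which exceeds $n^{-1/2}$ by a power of $n$. Outside one negligible event, the effects of the drift and of the time discretization are smaller than $h_n$, so they cost nothing more. The remaining noise is a weighted sum of chi-square variables (Lemma 2).

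Second, the resolution levels can be summed at each point $x$, before integrating. This takes two geometric series and gives the dense, sparse and critical rates at once (Lemma 3).

Earlier estimators for this model are due to Florens-Zmirou (1993), Hoffmann (1999b) and Jacod (2000). Later work treats noisy data (Hoffmann et al., 2012), reflected diffusions (Chorowski, 2018), Hölder classes with quadratic loss (Ella-Mintsa, 2025) and repeated multidimensional paths (Ribordy, 2026). We know of no second proof of Hoffmann's theorem in its generality.

Several of our ingredients have precedents. Chorowski (2018) counts visits to small intervals through the oscillation of the path. Inequalities like (16) below are classical; see Delyon and Juditsky (1996). The splitting in Lemma 3 is the device of Hedberg (1972), and is akin to the Temlyakov property used by Kerkyacharian and Picard (2000). A logarithmic exponent $1/\gamma$ in the critical case appears, for kernel estimators in white noise, in Lepski et al. (1997).

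### 1.2. Assumptions and construction of the estimator

(1) Let $W$ be a Brownian motion for a filtration $(\mathscr F_t)$, and let

$$X_t=x_0+\int_0^t b(u,X_u)\,du+\int_0^t\sigma(X_u)\,dW_u,\qquad 0\le t\le 1. \tag{1}$$

We take $\sigma>0$ and write $f=\sigma^2$. Positive constants $m_0,\dots,m_3$ are given.

**Assumption A.** The drift is continuous, with $b^2(t,x)\le m_0(1+x^2)$.

**Assumption B.** $f\in\mathscr U=\{g\in\mathscr C^1(\mathbb R):\ m_1\le g\le m_2,\ \|g'\|_\infty\le m_3\}$.

Fix $v,\delta>0$ and a compact interval $D$ of positive length, with closed $\delta$-neighbourhood $D_\delta$. Let $L^x$ be the occupation density of $X$ over $[0,1]$. The risk is computed conditionally on

$$\mathscr A=\Big\{\inf_{x\in D_\delta}L^x\ge(1+\delta)v\Big\}.$$

Since $x\mapsto L^x$ is continuous with integral 1, this event is null unless

$$(1+\delta)\,v\,|D_\delta|<1, \tag{2}$$

which we therefore assume. Then $P(\mathscr A)\ge\kappa>0$, uniformly in $b$ and $f$. The original argument takes this bound for granted; we prove it in Appendix A.2.

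(2) Put $t_i=i/n$ and $Y_i=n(X_{t_{i+1}}-X_{t_i})^2$ for $0\le i<n$. Given $h=h_n$, let $\bar n=\lfloor nv\rfloor$ and $m=\lfloor nvh\rfloor$. To each cell $I_l=[lh,(l+1)h)$ attach the $m$ *grid points* $lh+\mu/\bar n$, $1\le\mu\le m$.

If $X_{t_i}$ is the $\mu$th observation to fall in $I_l$ and $\mu\le m$, call $i$ *retained* and set $\xi_i=lh+\mu/\bar n$. This decision is $\mathscr F_{t_i}$-measurable, and no grid point is used twice. Define

$$\hat f(g)=\frac1{\bar n}\sum_{i\text{ retained}}g(\xi_i)Y_i. \tag{3}$$

Let $\varphi_{jk},\psi_{jk}$ be orthonormal, compactly supported $\mathscr C^1$ scaling functions and wavelets, the latter orthogonal to polynomials of degree at most $N$. With $\hat c_{jk}=\hat f(\varphi_{jk})$ and $\hat d_{jk}=\hat f(\psi_{jk})$, the estimator is

$$T_n=\sum_k\hat c_{j_nk}\varphi_{j_nk}+\sum_{j=j_n}^{J_n}\sum_k\hat d_{jk}1_{\{|\hat d_{jk}|\ge\lambda_n\}}\psi_{jk}. \tag{4}$$

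Let $B_{spq}$ be a Besov ball of radius $L$. The endpoints of $D$ may be handled in either of two ways, and all our theorems hold for both.

* **(I)** The wavelets are those on $\mathbb R$ whose support meets $D$, and the Besov norm is taken over $D_\delta$.
* **(II)** The wavelets are the boundary-corrected ones on $D$ (Cohen et al., 1993), and the Besov norm is taken over $D$ only.

The two standard facts about wavelets that we use, (W1) and (W2), are stated in Appendix A.1.

### 1.3. Main results

For $1\le\gamma<\infty$, set

$$\mathscr R(T_n)=\sup_{f\in B_{spq}\cap\mathscr U}E\Big(\int_D|T_n-f|^\gamma\ \Big|\ \mathscr A\Big)^{1/\gamma},$$

$$\bar s=s-\frac1p+\frac1\gamma,\qquad \varepsilon=sp-\frac{\gamma-p}2,\qquad \alpha=\frac s{1+2s}\wedge\frac{\bar s}{1+2s-2/p}.$$

The minimum is the first fraction if $\varepsilon\ge0$ and the second if $\varepsilon\le0$. Define

$$v_n=\begin{cases}\big((\log n)^{1-\varepsilon/(sp)}/n\big)^\alpha,&\varepsilon>0,\\ (\log n/n)^\alpha(\log n)^{(1/\gamma-p/(q\gamma))_+},&\varepsilon=0,\\ (\log n/n)^\alpha,&\varepsilon<0.\end{cases}$$

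This is Hoffmann's rate, except that at $\varepsilon=0$ his exponent is $(1/2-p/(q\gamma))_+$. Ours is smaller, since $\gamma=p(1+2s)>2$ there.

Write $2^j\simeq y$ for $j=\lfloor\log_2y\rfloor$. Let $\beta_0=(\gamma-p)/p$ if $\varepsilon\ge0$, and $\beta_0=0$ otherwise. The tuning is

$$2^{j_n}\simeq\big(n(\log n)^\beta\big)^{1-2\alpha},\qquad 2^{J_n}\simeq\Big(\frac n{\log n}\Big)^{1/(1+2s-2/p)},\qquad h_n=n^{-(s+1)/(2s+3)}, \tag{5}$$

$$\lambda_n=\theta\sqrt{\frac{\log n}n},\qquad \theta>\frac{12\,m_2}{\sqrt{v(1+2s-2/p)}}. \tag{6}$$

**Theorem 1.** *Suppose that Assumptions A and B hold, that $s>1+1/p$, $1\le p\le\gamma<\infty$, $1\le q\le\infty$, and that $N\ge\lfloor s\rfloor+1$. If $T_n$ is tuned by (5) and (6) with $\beta=\beta_0$, then*

$$\limsup_{n\to\infty}v_n^{-1}\mathscr R(T_n)<\infty.$$

*For any fixed $\beta\ge\beta_0$, one has $\mathscr R(T_n)=O\big(v_n+(2^{j_n}/n)^{1/2}\big)$.*

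For the lower bound, let $w_n=n^{-\alpha}$ if $\varepsilon>0$ and $w_n=(\log n/n)^\alpha$ if $\varepsilon\le0$. We suppose that some constant $c\in(m_1,m_2)$ has $\|c\|_{spq}<L$. Otherwise all members of $B_{spq}\cap\mathscr U$ coincide on $D$.

**Theorem 2.** *For $s,p,q,\gamma$ as in Theorem 1 and any drift satisfying Assumption A,*

$$\liminf_{n\to\infty}\ w_n^{-1}\inf_{\tilde T_n}\mathscr R(\tilde T_n)>0,$$

*the infimum running over all estimators based on $(X_{t_i})_{i\le n}$.*

**Remark.** (1) Hoffmann's lower bound requires $s>2+1/p$. Theorems 1 and 2 match for $\varepsilon<0$ and for $\gamma=p$. They now also match for $\varepsilon=0$, $q\le p$.

(2) Our statement of Theorem 1 amends the printed one in four places.

* The printed version of (3) stops after $\bar n$ terms. These fill a length of about 1, whatever $D$ is. We sum over all retained indices, as the original proof requires.
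* The printed level $j_n$ has $\beta=\gamma-p$, which the last assertion of Theorem 1 covers. The term $(2^{j_n}/n)^{1/2}$ cannot be removed, and for this $\beta$ it can exceed the announced rate (Appendix A.3). The value $\beta_0$ follows Donoho et al. (1996).
* The printed statement combines wavelets on $\mathbb R$ with smoothness on $D$ only, while its proof uses smoothness on $D_\delta$. That combination fails (Appendix A.3). Setting (I) keeps the printed wavelets, and setting (II) keeps the printed class.
* We allow every $\theta$ satisfying (6). The printed $\theta$ qualifies when $\sqrt v\le c_*^2\|\psi\|_\infty$, where $c_*$ is the Burkholder–Davis–Gundy constant used there. We make no claim about it for larger $v$: it decays like $1/v$, while the noise decays like $1/\sqrt v$.

### 1.4. Adaptive estimation

Fix an integer $\kappa_0\ge2$ and $N\ge\kappa_0+1$. Let $T_n^*$ be the estimator (4) with

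$$2^{j_n}\simeq n^{1/(1+2\kappa_0)},\qquad 2^{J_n}\simeq\frac n{\log n},\qquad h_n=n^{-\kappa_0/(1+2\kappa_0)},\qquad \lambda_n=\theta\sqrt{\frac{\log n}n}. \tag{7}$$

Here $\theta>m_2\max(\sqrt{72\gamma/v},\,24A\gamma/v)$, and $A$ is the constant in (W1). Put $z_n=(\log n/n)^\alpha$ if $\varepsilon\ne0$, and $z_n=v_n$ if $\varepsilon=0$.

**Theorem 3.** *Under Assumptions A and B, $\mathscr R(T_n^*)=O(z_n)$ for all $1\le p<\infty$, $1\le q\le\infty$ and $1+1/p<s\le\kappa_0$.*

The estimator does not depend on $(s,p,q,L)$. The implied constant may depend on them.

## 2. Proofs

Throughout, $n$ is large, and $C$ denotes constants independent of $n,j,k,b$ and $f$. We abbreviate $h=h_n$ and $\lambda=\lambda_n$.

### 2.1. Proof of Theorem 1

#### 2.1.1. Preliminary lemmas

Lemmas 1 and 2 hold for every $f\in\mathscr U$. They use only the following features of (5) and (7): $h$ is a fixed negative power of $n$, and

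$$\sqrt n\,h\to\infty,\qquad nh^2/2\le2^{j_n}\le2^{J_n}\le n/\log n. \tag{8}$$

The variable $Z_i=\sqrt n(W_{t_{i+1}}-W_{t_i})$ is standard normal and independent of $\mathscr F_{t_i}$. Put $\delta'=\delta/(2+2\delta)$ and

$$\Delta_i=\sup_{t_i\le t\le t_{i+1}}|X_t-X_{t_i}|,\qquad R_i=Y_i-f(X_{t_i})Z_i^2,\qquad \mathscr G=\Big\{\max_{i<n}(\Delta_i+|R_i|)\le\delta'h\Big\}.$$

**Lemma 1.** *For every $r\ge2$, $E(\Delta_i+|R_i|)^r\le C_rn^{-r/2}$ and $P(\mathscr G^c)\le C_rn^{-r}$.*

**Proof.** By Gronwall's lemma and the Burkholder–Davis–Gundy inequality, $\sup_t|X_t|$ has bounded moments of all orders. Hence $\Delta_i$ is $O(n^{-1/2})$ in every $L_r(P)$. As $\sigma$ is Lipschitz, the same is true of

$$\sqrt n(X_{t_{i+1}}-X_{t_i})-\sigma(X_{t_i})Z_i=\sqrt n\int_{t_i}^{t_{i+1}}b(t,X_t)\,dt+\sqrt n\int_{t_i}^{t_{i+1}}\big(\sigma(X_t)-\sigma(X_{t_i})\big)dW_t.$$

Multiplying by $\sqrt n(X_{t_{i+1}}-X_{t_i})+\sigma(X_{t_i})Z_i$, which has bounded moments, gives $R_i$. This proves the first claim. Markov's inequality then gives $P(\mathscr G^c)\le C_rn(\sqrt nh)^{-r}$ for all $r$, which proves the second. □

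Let $\mathscr E=\mathscr A\cap\mathscr G$ and $[\zeta]_r=E(|\zeta|^r1_{\mathscr E})^{1/r}$. Write $\eta(g)=\hat f(g)-\int fg$. Fix $\tau>0$ such that

$$\theta^2>\frac{72\,\tau m_2^2}v,\qquad \theta>\frac{24\,\tau Am_2}v\,\limsup_n\Big(\frac{2^{J_n}\log n}n\Big)^{1/2}. \tag{9}$$

**Lemma 2.** *Let $g=\varphi_{jk}$ or $\psi_{jk}$, with $j_n\le j\le J_n$. For every $r\ge1$,*

$$[\eta(g)]_r\le C_rn^{-1/2},\qquad P\big(\mathscr E\cap\{|\eta(g)|>\lambda/2\}\big)\le2n^{-\tau}.$$

**Proof.** (a) *On $\mathscr E$, every grid point in the support of $g$ is used.* Such a point is attached to a cell $I_l\subset D_\delta$. Let $I_l'$ be $I_l$ shortened by $\delta'h$ at each end. If $X_t\in I_l'$ and $t_i\le t<t_{i+1}$, then $X_{t_i}\in I_l$. Therefore

$$\#\{i<n:X_{t_i}\in I_l\}\ge n\int_{I_l'}L^x\,dx\ge n(1+\delta)v(1-2\delta')h=nvh\ge m.$$

(b) *Sums over the grid are Riemann sums.* Cut each cell into $m$ equal pieces. Since $|m-\bar nh|<1$, the $\mu$th piece lies within $C/n$ of the $\mu$th grid point. Since $1/(nh)\le h$, we also have $1/\bar n=(h/m)(1+O(h))$. So, for an integrable function $u$ of total variation $V(u)$,

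$$\Big|\frac1{\bar n}\sum_\xi u(\xi)-\int u\Big|\le C\Big(\frac{V(u)}n+h\|u\|_1\Big), \tag{10}$$

where $\xi$ runs over all grid points. By (W1) and (8), this gives

$$\frac1{\bar n}\sum_\xi|g(\xi)|\le C2^{-j/2},\qquad \frac1{\bar n}\sum_\xi g(\xi)^2=1+o(1), \tag{11}$$

uniformly in $j$ and $k$.

On $\mathscr G$, each retained index satisfies $Y_i=f(\xi_i)+f(X_{t_i})(Z_i^2-1)+O(h)$, because $|X_{t_i}-\xi_i|\le2h$. Set

$$M=\sum_{i<n}\pi_i(Z_i^2-1),\qquad \pi_i=\bar n^{-1}g(\xi_i)f(X_{t_i})1_{\{i\text{ retained}\}}.$$

By (a), (11) and (10) with $u=fg$, we have on $\mathscr E$

$$|\eta(g)-M|\le C\big(2^{j/2}/n+h2^{-j/2}\big)\le Cn^{-1/2}. \tag{12}$$

(c) *The Laplace transform of $M$.* The weight $\pi_i$ is $\mathscr F_{t_i}$-measurable. As no grid point is used twice, on the whole probability space

$$\sum_i\pi_i^2\le S^2:=\frac{m_2^2}{\bar n^2}\sum_\xi g(\xi)^2\sim\frac{m_2^2}{nv},\qquad |\pi_i|\le \bar\pi:=S\wedge\frac{Am_22^{j/2}}{\bar n}.$$

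For $|a|\le1/4$ we have $Ee^{a(Z_i^2-1)}=e^{-a}(1-2a)^{-1/2}\le e^{2a^2}$. Successive conditioning gives $E\exp(tM-2t^2\sum\pi_i^2)\le1$ for $|t|\le1/(4\bar\pi)$. Hence

$$Ee^{tM}\le e^{2t^2S^2},\qquad |t|\le1/(4\bar\pi). \tag{13}$$

The choice $t=\pm1/(4S)$ shows that $M/S$ has bounded moments. With (12), this proves the first claim.

For the second, (12) shows that $|\eta(g)|>\lambda/2$ forces $|M|>\lambda/3$ on $\mathscr E$. Markov's inequality and (13), with $|t|=\min(\lambda/(12S^2),1/(4\bar\pi))$, give

$$P(|M|>\lambda/3)\le2\exp\Big\{-\min\Big(\frac{\lambda^2}{72S^2},\frac\lambda{24\bar\pi}\Big)\Big\}.$$

By (9), this is at most $2n^{-\tau}$. □

The last lemma is deterministic. Let $f\in B_{spq}$, with $s>1/p$ and $p\le\gamma$, and put $u_j=\sum_k|d_{jk}\psi_{jk}|$. By (W1), $\|u_j\|_r\le C2^{j(1/2-1/r)}\|d_{j\cdot}\|_{\ell_r}$. With the sequence $(a_j)$ of (W2), and since $\|\cdot\|_{\ell_\gamma}\le\|\cdot\|_{\ell_p}$,

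$$\|u_j\|_p\le Ca_j2^{-js},\qquad \|u_j\|_\gamma\le C2^{-j\bar s}. \tag{14}$$

**Lemma 3.** *For $j_0\le j'\le J$, the function $U_{j',J}=\sum_{j=j'}^J\min(u_j,\lambda2^{j/2})$ satisfies*

$$\|U_{j',J}\|_\gamma^\gamma\le C\lambda^{\gamma-p}\times\begin{cases}2^{-j'\varepsilon},&\varepsilon>0,\\ J^{(1-p/q)_+},&\varepsilon=0,\\ 2^{-J\varepsilon},&\varepsilon<0.\end{cases}$$

**Proof.** If $\gamma=p$, then $\varepsilon=sp$, and the triangle inequality with (14) suffices.

Let $\gamma>p$ and $y_j=\lambda2^{j/2}$. Define $H(x)\ge0$ by $H^\gamma=\sum_{j=j'}^Jy_j^{\gamma-p}u_j^p$. Then $u_j\le H(H/y_j)^{\gamma/p-1}$. At every point, summing two geometric series,

$$U_{j',J}\le\sum_{j:\,y_j\le H}y_j+H\sum_{j:\,y_j>H}(H/y_j)^{\gamma/p-1}\le CH.$$

Integrating and using (14),

$$\|U_{j',J}\|_\gamma^\gamma\le C\lambda^{\gamma-p}\sum_{j=j'}^J2^{-j\varepsilon}a_j^p. \tag{15}$$

The three bounds follow from $\|a\|_{\ell_q}\le C$, with Hölder's inequality when $\varepsilon=0$. □

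#### 2.1.2. Completion of the proof

(a) We have $|T_n|\le C2^{J_n}\bar Y\le Cn\bar Y$, where $\bar Y=n^{-1}\sum_iY_i$ has bounded moments by Lemma 1. By the Cauchy–Schwarz inequality and Lemma 1 again,

$$E\Big(1_{\mathscr G^c}\int_D|T_n-f|^\gamma\Big)\le Cn^\gamma P(\mathscr G^c)^{1/2}\le Cn^{-\gamma}.$$

Since $P(\mathscr A)\ge\kappa$, it remains to bound the expected loss on $\mathscr E$.

(b) For real numbers $d$ and $\hat d=d+\eta$,

$$\big|\hat d\,1_{\{|\hat d|\ge\lambda\}}-d\big|\le2\min(|d|,\lambda)+3|\eta|1_{\{|\eta|>\lambda/2\}}. \tag{16}$$

Indeed, the left side never exceeds $|\eta|+\lambda$. If $|\eta|\le\lambda/2$, it is also at most $|d|$, because $|\hat d|\ge\lambda$ then implies $|\eta|\le|d|$.

Write $\eta_{jk}=\eta(\psi_{jk})$. For any $J$ between $j_n$ and $J_n$, (16) and (W2) give, on $D$,

$$|T_n-f|\le\sum_k|\eta(\varphi_{j_nk})\varphi_{j_nk}|+3\sum_{j=j_n}^{J_n}\sum_k|\eta_{jk}\psi_{jk}|1_{\{|\eta_{jk}|>\lambda/2\}}+2\sum_{j>J}u_j+CU_{j_n,J}.$$

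At a given point, each sum over $k$ has at most $C$ nonzero terms, and the functions of level $j$ are bounded by $A2^{j/2}$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$[\eta_{jk}1_{\{|\eta_{jk}|>\lambda/2\}}]_\gamma\le Cn^{-1/2-\tau/(2\gamma)}.$$

Minkowski's inequality, (14) and step (a) now yield

$$\mathscr R(T_n)\le C\Big\{\Big(\frac{2^{j_n}}n\Big)^{1/2}+\Big(\frac{2^{J_n}}n\Big)^{1/2}n^{-\tau/(2\gamma)}+2^{-J\bar s}+\sup_f\|U_{j_n,J}\|_\gamma\Big\}. \tag{17}$$

(c) Take $J=J_n$ and $\tau=2/(1+2s-2/p)$. Then (9) follows from (5) and (6), since the upper limit in (9) is zero.

If $\beta=\beta_0$, the first term of (17) is at most $v_n$. The second and third are $O((\log n/n)^{\bar s/(1+2s-2/p)})$, hence $O(v_n)$. For the fourth we apply Lemma 3.

* If $\varepsilon>0$, put $y=nv_n^2=(n(\log n)^{\beta_0})^{1/(1+2s)}$, so that $2^{j_n}\ge y/2$. As $\varepsilon+\gamma/2=p(1+2s)/2$, we have $y^{\varepsilon+\gamma/2}\asymp n^{\gamma/2}\lambda^{\gamma-p}$. Hence $\lambda^{\gamma-p}2^{-j_n\varepsilon}\le C(y/n)^{\gamma/2}=Cv_n^\gamma$.
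* If $\varepsilon=0$, then $\gamma-p=2\alpha\gamma$, so $\lambda^{\gamma-p}J^{(1-p/q)_+}\asymp v_n^\gamma$.
* If $\varepsilon<0$, then $\lambda\asymp2^{-J(s+1/2-1/p)}$ gives $\lambda^{\gamma-p}2^{-J\varepsilon}\asymp2^{-J\bar s\gamma}\asymp v_n^\gamma$.

This proves Theorem 1. □

### 2.2. Proof of Theorem 2

We first change the drift so that the likelihood becomes explicit; this is Lamperti's transformation. For $f\in\mathscr U$, let $\Phi'=\sigma\circ\Phi$ with $\Phi(0)=x_0$. By Itô's formula, $\Phi(W)$ solves (1) with the bounded drift $f'/4$. Let $Q_f$ be its law, and $Q_f^n$ the law of its values at $t_1,\dots,t_n$.

**Lemma 4.** $\mathrm{KL}(Q_f^n,Q_c^n)\le C\big(1+n\|f-c\|_{L_2(\mathbb R)}^2\big)$.

**Proof.** Write $\Phi(w)=x_0+\sqrt c\,(w+H(w))$. Then $1+H'=(f\circ\Phi/c)^{1/2}$ is bounded above and away from zero, and $\|H'\|_2\le C\|f-c\|_2$.

Put $\zeta_i=W_{t_i}-W_{t_{i-1}}$ and $H_i=H(W_{t_i})-H(W_{t_{i-1}})$. By a change of variables, the log-likelihood ratio at $(\Phi(W_{t_i}))_i$ is

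$$\sum_{i=1}^n\Big\{n\zeta_iH_i-\log\big(1+H'(W_{t_i})\big)+\frac n2H_i^2\Big\}.$$

Gaussian integration by parts gives $nE\zeta_iH_i=EH'(W_{t_i})$. The linear terms therefore cancel, and

$$\mathrm{KL}(Q_f^n,Q_c^n)\le C\sum_{i=1}^nE\big\{H'(W_{t_i})^2+nH_i^2\big\}.$$

The term $i=1$ is bounded. For $i\ge2$, use $H_i^2\le\zeta_i^2\int_0^1H'(W_{t_{i-1}}+u\zeta_i)^2du$. The variable $W_{t_{i-1}}$ is independent of $\zeta_i$ and has density at most $t_{i-1}^{-1/2}$. So the $i$th term is at most $2t_{i-1}^{-1/2}\|H'\|_2^2$. Finally, $\sum_{i\ge2}t_{i-1}^{-1/2}\le2n$. □

Divide $D$ into $K$ equal intervals. Place in the $k$th a rescaled copy $\chi_k$ of a fixed smooth bump of height 1. For $\omega\in\Omega\subset\{0,1\}^K$, let $f_\omega=c+\rho\sum_k\omega_k\chi_k$.

The $r$th modulus of smoothness of $f_\omega-c$ at step $t$ is at most $C\min(1,Kt)^r\|f_\omega-c\|_p$. Writing $|\omega|=\sum_k\omega_k$, we get

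$$\|f_\omega-c\|_{spq}\le C\rho K^s(|\omega|/K)^{1/p},\qquad \|f_\omega'\|_\infty\le C\rho K.$$

With a small constant $c_1>0$, we make the following choices.

* *Dense case* ($\varepsilon>0$). Take $K\asymp n^{1/(1+2s)}$ and $\rho=c_1K^{-s}$. Take $\Omega$ with at least $2^{K/8}$ points at mutual Hamming distance at least $K/8$. Such a set exists by the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9).
* *Sparse case* ($\varepsilon\le0$). Take $K\asymp(n/\log n)^{1/(1+2s-2/p)}$ and $\rho=c_1K^{-s+1/p}$. Let $\Omega$ consist of the $K$ unit vectors.

In both cases $\rho K\to0$, and $f_\omega\in B_{spq}\cap\mathscr U$ for small $c_1$ and large $n$. Moreover,

$$n\|f_\omega-c\|_2^2\le Cc_1^2\log|\Omega|,\qquad \|f_\omega-f_{\omega'}\|_\gamma\ge c_1w_n/C\quad(\omega\ne\omega').$$

Given $\tilde T_n$, let $f_{\hat\omega}$ be a hypothesis nearest to it in $L_\gamma(D)$. We use Fano's argument. Draw $\omega$ uniformly, draw the data from either $Q^n_{f_\omega}$ or $Q_c^n$, and apply (18) of Appendix A.2 to the event $\{\hat\omega=\omega\}$. By Lemma 4, some $\omega$ satisfies

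$$Q_{f_\omega}(\hat\omega=\omega)\le Cc_1^2+o(1).$$

By (19), this event has probability at most $\kappa/2$ under the drift $b$, provided $c_1$ is small and $n$ is large. Conditionally on $\mathscr A$, we then have $\hat\omega\ne\omega$ with probability at least $1/2$. In that case $\|\tilde T_n-f_\omega\|_{L_\gamma(D)}\ge c_1w_n/(2C)$. □

### 2.3. Proof of Theorem 3

If $p>\gamma$, Hölder's inequality shows that (W2) holds with $\gamma$ in place of $p$, and this change does not affect $z_n$. So we may assume $p\le\gamma$ and $s>1/p$.

The tuning (7) satisfies (8), and satisfies (9) with $\tau=\gamma$. Apply (17) with $2^J\simeq(n/\log n)^{1/(1+2s-2/p)}$. The first two terms are at most $n^{-\kappa_0/(1+2\kappa_0)}\le z_n$, and the third is $O(z_n)$.

For the fourth, let $2^{j'}\simeq(n/\log n)^{1/(1+2s)}$. Then

$$U_{j_n,J}\le C\lambda2^{j'/2}+U_{j',J}\le Cz_n+U_{j',J}.$$

Lemma 3 gives $\|U_{j',J}\|_\gamma\le Cz_n$. For $\varepsilon\le0$, this is the computation of Section 2.1.2(c). For $\varepsilon>0$, it follows from $\lambda^{\gamma-p}2^{-j'\varepsilon}\asymp\lambda^{2s\gamma/(1+2s)}$. □

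## Appendix

### A.1. Wavelets and Besov spaces

On an interval, we take $\|g\|_{spq}=\|g\|_p+\|(2^{js}\omega_r(g,2^{-j})_p)_{j\ge0}\|_{\ell_q}$, where $\omega_r$ is the modulus of smoothness of order $r=\lfloor s\rfloor+1$. In setting (II), the basis functions are extended by zero outside $D$.

In both settings, the following facts hold for all levels from some fixed $j_0\ge1$ on (Daubechies, 1992; Cohen et al., 1993; Cohen, 2003, Chapter 3).

**(W1)** Each $g=\varphi_{jk}$ or $\psi_{jk}$ is supported in a subinterval of $D_{\delta/2}$ of length at most $C2^{-j}$. It satisfies $\|g\|_2=1$, $\|g\|_\infty\le A2^{j/2}$ and $V(g)\le C2^{j/2}$. Level $j$ contains at most $C2^j$ functions, of which at most $C$ are nonzero at any point.

**(W2)** Let $f\in B_{spq}$ with $1/p<s<N+1$, and put $c_{jk}=\int f\varphi_{jk}$ and $d_{jk}=\int f\psi_{jk}$. For each $j'\ge j_0$,

$$f=\sum_kc_{j'k}\varphi_{j'k}+\sum_{j\ge j'}\sum_kd_{jk}\psi_{jk}\quad\text{on }D.$$

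The numbers $a_j=2^{j(s+1/2-1/p)}\|d_{j\cdot}\|_{\ell_p}$ satisfy $\|a\|_{\ell_q}\le CL$.

### A.2. The conditioning event

For probability measures $P,Q$ and an event $F$, restricting the Kullback–Leibler divergence to the partition $\{F,F^c\}$ gives

$$P(F)\log\frac1{Q(F)}\le\mathrm{KL}(P,Q)+\log2. \tag{18}$$

Let $P,Q$ be laws of (1) with the same $f\in\mathscr U$ and with drifts $b,\tilde b$ of linear growth. Girsanov's theorem gives $\mathrm{KL}(P,Q)=\frac12E_P\int_0^1(b-\tilde b)^2(t,X_t)/f(X_t)\,dt\le C$. Hence

$$P(F)\log\frac1{Q(F)}\le C. \tag{19}$$

We use the Ray–Knight theorem in the following form (Rogers and Williams, 2000, Section VI.52). Let $\ell^x$ be the occupation density of a Brownian motion started at $a'$ and stopped on hitting $a<a'$. Then $(\ell^x)_{a\le x\le a'}$ has the law of $(|\tilde B_{x-a}|^2)$, where $\tilde B$ is a planar Brownian motion started at 0. Given this part, $(\ell^x)_{x\ge a'}$ is a squared Bessel process of dimension 0. Its integral is distributed as the time a Brownian motion from 0 needs to reach $\ell^{a'}/2$.

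**Lemma 5.** *Under (2), there is $\kappa>0$ such that $P(\mathscr A)\ge\kappa$ for all $b$ and $f$ satisfying Assumptions A and B.*

**Proof.** By (19), it suffices to treat $b=0$. Then $X_t=B(\int_0^tf(X_u)du)$ for a Brownian motion $B$ started at $x_0$.

Choose $(a,a')\supset D_\delta$. By (2), there are $\rho>0$ and a Lipschitz function $g\ge0$ on $[a,a']$ such that

$$g(a)=0,\qquad g\ge\sqrt{(1+\delta)v}+\rho\ \text{ on }D_\delta,\qquad \int_a^{a'}(g+\rho)^2\le1-2\rho.$$

Let $S$ be the first time $B$ hits $a'$, and $T$ the first later time it hits $a$. Let $\ell$ be the occupation density of $B$ over $[S,T]$. Consider the three events

$$S\le m_1\rho,\qquad \sup_{a\le x\le a'}\big|\sqrt{\ell^x}-g(x)\sigma(x)\big|\le\rho\sqrt{m_1},\qquad \int_{a'}^\infty\ell^xdx\le m_1\rho.$$

On their intersection, $X$ completes the path $B|_{[0,T]}$ by time $S/m_1+\int\ell^x/f(x)\,dx\le1$. So $L^x\ge\ell^x/f(x)\ge(1+\delta)v$ on $D_\delta$, and $\mathscr A$ holds.

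The first event has a fixed positive probability and is independent of the other two. By the Cameron–Martin formula and symmetry, the second has probability at least

$$e^{-\|(g\sigma)'\|_2^2/2}\,P\Big(\sup_{[0,a'-a]}|\tilde B|\le\rho\sqrt{m_1}\Big),$$

which is bounded below over $\mathscr U$. On the second event $\ell^{a'}\le C$, so the conditional probability of the third is bounded below as well. □

### A.3. Two counterexamples to the printed statement

These examples justify Remark (2). They are not used in the proofs.

(a) *The term $(2^{j_n}/n)^{1/2}$ is necessary.* Take $f\equiv c$ and the tuning (5). Orthonormality and (W1) give

$$\int_D|T_n-f|\ge C^{-1}2^{-j_n/2}\sum_g|\eta(g)|,$$

where $g$ runs over the $\varphi_{j_nk}$ supported in $D$. Their number is of order $2^{j_n}$. Since $2^{j_n}/(nh^2)\to\infty$, (12) gives $\eta(g)=M+o(n^{-1/2})$ on $\mathscr E$.

For each unused grid point $\xi$, append to $M$ a term $c\,\bar n^{-1}g(\xi)(Z_\xi^2-1)$, with new independent standard normal variables $Z_\xi$. This leaves $M$ unchanged on $\mathscr E$. The completed martingale has weights $o(n^{-1/2})$ and a deterministic total conditional variance, equivalent to $2c^2/(nv)$. By the martingale central limit theorem (Hall and Heyde, 1980), $\sqrt nM$ converges in law to $N(0,2c^2/v)$ along any sequence of such $g$.

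As $P(\mathscr E)\ge\kappa/2$, it follows that $[\eta(g)]_1\ge n^{-1/2}/C$. Hence $\mathscr R(T_n)\ge(2^{j_n}/n)^{1/2}/C$. For $\beta=\gamma-p$, $\varepsilon>0$ and $1<p<\gamma$, this exceeds $v_n$ by a power of $\log n$.

(b) *Wavelets on $\mathbb R$ need smoothness beyond $D$.* Let $D=[0,1]$, $\varepsilon<0$ and $J=J_n$. Let $\Pi_j$ be the projection onto the span of the $\varphi_{jk}$, $k\in\mathbb Z$. The kernel of $\Pi_1$ is continuous and positive at $(0,0)$. So there is a smooth $u\ge0$, supported just to the left of 0, with $\Pi_1u>0$ near 0.

For small $u$, the function $f=c+2^{-J}u(2^J\cdot)$ lies in $\mathscr U$ and is constant on $D$. Yet $\Pi_{J+1}f-f\ge2^{-J}/C$ on $[0,2^{-J}/C]$.

By Lemmas 1 and 2 and a union bound, all coefficient errors are at most $\lambda/2$ with conditional probability tending to 1. In that case, on $D$,

$$|T_n-\Pi_{J+1}f|\le C\lambda2^{J/2}\asymp2^{-J(s-1/p)}=o(2^{-J}).$$

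The risk is therefore at least $2^{-J(1+1/\gamma)}/C$, which is of larger order than $v_n\asymp2^{-J\bar s}$.

## References

Chorowski, J., 2018. Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. Bernoulli 24, 2934–2990. arXiv:1507.07139.

Cohen, A., 2003. Numerical Analysis of Wavelet Methods. North-Holland, Amsterdam.

Cohen, A., Daubechies, I., Vial, P., 1993. Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. 1, 54–81.

Daubechies, I., 1992. Ten Lectures on Wavelets. SIAM, Philadelphia.

Delyon, B., Juditsky, A., 1996. On minimax wavelet estimators. Appl. Comput. Harmon. Anal. 3, 215–228.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D., 1996. Density estimation by wavelet thresholding. Ann. Statist. 24, 508–539.

Ella-Mintsa, E.-M., 2025. Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths. arXiv:2501.15933.

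Florens-Zmirou, D., 1993. On estimating the diffusion coefficient from discrete observations. J. Appl. Probab. 30, 790–804.

Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press, New York.

Hedberg, L.I., 1972. On certain convolution inequalities. Proc. Amer. Math. Soc. 36, 505–510.

Hoffmann, M., 1999a. Adaptive estimation in diffusion processes. Stochastic Process. Appl. 79, 135–163.

Hoffmann, M., 1999b. $L_p$ estimation of the diffusion coefficient. Bernoulli 5, 447–481.

Hoffmann, M., Munk, A., Schmidt-Hieber, J., 2012. Adaptive wavelet estimation of the diffusion coefficient under additive error measurements. Ann. Inst. H. Poincaré Probab. Statist. 48, 1186–1216.

Jacod, J., 2000. Non-parametric kernel estimation of the coefficient of a diffusion. Scand. J. Statist. 27, 83–96.

Kerkyacharian, G., Picard, D., 2000. Thresholding algorithms, maxisets and well-concentrated bases. Test 9, 283–344.

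Lepski, O.V., Mammen, E., Spokoiny, V.G., 1997. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. Ann. Statist. 25, 929–947.

Ribordy, M., 2026. Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. arXiv:2612.43998.

Rogers, L.C.G., Williams, D., 2000. Diffusions, Markov Processes and Martingales, vol. 2, 2nd ed. Cambridge University Press, Cambridge.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.
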